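# The Price of a Shared Feature: Sharp Thresholds for Multiple Sparse Regression with Any Number of Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient methods for sparse regression with $p$ Gaussian features pay about $2\log p$ samples per relevant feature, although one sample would suffice if the feature were known. We determine how far sharing among $r$ tasks closes this gap, with no assumption on the relative sizes of the coefficients. Suppose that $b$ features are common to all tasks and that each task has $t$ more, with $b,t,r\le p^{o(1)}$. The threshold number of samples per task is
$$\max\{1,x\}\,b+2t\log p,\qquad\text{where}\quad x-\log(1+x)=\frac{2\log p}{r}.$$
A greedy algorithm succeeds above this threshold, and a low-degree lower bound holds below it. The price of a shared feature falls to one sample at $r\approx6.52\log p$. Beyond that point, $b+1$ noiseless samples per task recover a fully shared matrix in polynomial time.

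For $r=o(\log p)$ we also find the threshold of each individual coefficient matrix, allowing any noise level and any sharing of designs among tasks. For a common design, its worst case over row magnitudes is given by the fractional covering number of the matroid of rows.

## I. Introduction: Motivation and Setup

*The logarithmic price.* The Lasso needs about $2\log p$ Gaussian samples for each nonzero coefficient [2]. This factor is the cost of locating a feature efficiently. When several regression tasks use the same feature, one hopes that they can divide the cost.

*The dirty model.* Jalali, Ravikumar and Sanghavi [1] asked whether an estimator can exploit whatever overlap is present without needing similar coefficient values. They split the coefficient matrix into a row-sparse part and an elementwise sparse part. For two tasks with $s_0$ features each, a fraction $\alpha$ of them shared, their convex program has threshold $(2-\alpha)s_0\log p$. That result still requires nearly equal magnitudes on the shared features. It leaves open what happens with many tasks or a common design, and whether another efficient method can do better.

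*Our results.* We answer these questions for standard Gaussian designs.

1. Logarithmically many tasks remove the logarithm from the shared features entirely, at every sparsity level (Theorem 1).
2. With fewer tasks, each coefficient matrix has its own threshold, which is an explicit function of its leverage scores (Theorem 2).
3. One formula gives the threshold of the dirty model across the whole range of $r$ (Theorem 3).

The formula has a simple explanation. Take $n=xb$ samples and no private features. In each task, the normalized correlation of a relevant feature with the response has mean square about $1+x$, on average over the support. For an irrelevant feature the mean square is $1$. In the least favorable case each task therefore supplies $\frac12(x-\log(1+x))$ nats of evidence, the divergence of $N(0,1+x)$ from $N(0,1)$. A feature stands out once the total reaches $\log p$.

Section II gives the model and the algorithms. Section III states the results and compares them with earlier work. Section IV outlines the proofs, and Section V completes them.

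**Notation:** The $j$-th row of $\Theta$ is $\theta_j$, and $\Theta_R$ consists of the rows in $R$. The $j$-th column of a design $X$ is $x_j$, and $X_A$ consists of the columns in $A$. The orthogonal projection onto $V$ is $P_V$. Limits are taken as $p\to\infty$, and "w.h.p." means with probability $1-o(1)$. Throughout,
$$L=\log p,\qquad \phi(x)=x-\log(1+x),$$
$$c_r=\max\{1,\phi^{-1}(2L/r)\},\qquad r_*=\frac{2L}{1-\log2}\approx6.52\,L .$$
Thus $c_r=1$ exactly when $r\ge r_*$.

## II. Problem Set-up and Our Method

*Multiple regression.* The $r$ tasks are divided into groups, and the $q_g$ tasks of group $g$ use the same design:
$$Y^g=X^g\Theta^g+W^g .$$
Here $X^g\in\mathbb R^{n\times p}$ has i.i.d. $N(0,1)$ entries, and $W^g$ has i.i.d. $N(0,\Gamma_g)$ rows with $\Gamma_g\succeq0$. All these matrices are independent. Singleton groups give *independent designs*, and a single group gives a *common design*.

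Let $\Theta\in\mathbb R^{p\times r}$ collect all the coefficients. Write $\mathcal U_k$ for the support of task $k$, $\mathcal U=\bigcup_k\mathcal U_k$ for the row support, and $s=|\mathcal U|$. For $R\subseteq\mathcal U$ put
$$\rho_g(R)=\operatorname{rank}\Theta^g_R,\qquad\rho(R)=\sum_g\rho_g(R).$$

*Dirty structure.* We write $\Theta\in\mathcal D(b,t)$ if there is a set $\mathcal B$ of at most $b$ features such that $\mathcal B\subseteq\mathcal U_k$ and $|\mathcal U_k\setminus\mathcal B|\le t$ for every $k$. The sets $\mathcal U_k\setminus\mathcal B$ may overlap in any way.

The shared rows are in *general position* if, in each group, any $q_g$ or fewer rows of $\Theta^g_{\mathcal B}$ are linearly independent. For independent designs this holds automatically.

**Hardness:** Our lower bounds use the low coordinate degree framework [16], [17]. A *core model* is an $s\times r$ matrix $\Theta$, possibly random, together with noise covariances satisfying $(\Theta^g)^\top\Theta^g+\Gamma_g=I$. It defines two laws.

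- Under $\mathbb P$, the rows of $\Theta$ are assigned to $s$ uniformly random features, and the data follow the regression model.
- Under $\mathbb Q$, the designs and responses are independent and standard Gaussian.

A statistic has *feature degree* at most $D$ if it is a sum of terms in $L^2(\mathbb Q)$, each depending on the responses and on the design columns of at most $D$ features. This class contains all polynomials of degree $D$. It also contains the number of $D$-subsets of features that pass any given test. A statistic $f$ *separates* the two laws if $\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=1$ and both variances stay bounded.

We call recovery over a class of matrices *$D$-hard* if there are a core model and a sample size for it such that:

1. no statistic of feature degree at most $D$ separates $\mathbb P$ from $\mathbb Q$;
2. any algorithm that recovers w.h.p., uniformly over the class, yields a test between $\mathbb P$ and $\mathbb Q$ with vanishing error and polynomial overhead.

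This is the customary form of evidence for a computational barrier. It is not a proof against all polynomial-time algorithms.

### A. Our Method

Given a set $A$ of selected features, regress $Y^g$ on $X^g_A$, and let $V^g$ be the column space of the residual matrix. The *score* of feature $j$ is
$$T_j^g=\|P_{V^g}x_j^g\|^2,\qquad T_j=\sum_gT_j^g .$$
Selected features have score zero. Scores do not depend on the scale of the residuals, so a task with small coefficients counts as much as one with large coefficients.

> **Algorithm 1 (row selection, threshold $\lambda\ge0$).** Start with $A=\emptyset$. While $\max_jT_j>\lambda$, add a maximizer to $A$. Return $A$ and the least-squares fit on $A$.

With many tasks it is wasteful to give every private feature to every task. The second algorithm, for independent designs, keeps a separate set $A_k$ for each task.

> **Algorithm 2 (dirty selection, parameters $\eta,h>0$).** Put
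> $$r_0=\min\{r,\lceil r_*\rceil\},\qquad\lambda_s=2(1+\eta)L,\qquad\lambda_b=r_0+(1+\eta)r_0c_r .$$
> *Phase 1.* Use the first $r_0$ tasks, starting from empty sets. Repeatedly make the first available move in the following list, breaking ties by a fixed order. Stop when none is available.
>
> - (M1) If a feature lies in at least four of the sets but not in all, add it to all.
> - (M2) If $T_j^k>\lambda_s$, add $j$ to $A_k$.
> - (M3) If $\sum_{k\le r_0}T_j^k>\lambda_b$, add $j$ to all sets.
>
> *Phase 2.* Take the task with the smallest residual norm. Let $A^\circ$ be the features whose least-squares coefficient in that task exceeds $h/2$ in magnitude. For each of the $r$ tasks, restart from $A^\circ$ and make (M2) moves until none is available. Fit least squares and set coefficients of magnitude at most $h/2$ to zero.

Both algorithms run in polynomial time. Neither needs $b$ or $t$.

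## III. Main Results and Their Consequences

*Comparisons.* In the two-task model of [1], the thresholds in units of $s_0\log p$ are $2$ for the Lasso [2], $4-3\alpha$ for $\ell_1/\ell_\infty$ regularization [3], and $2-\alpha$ for the dirty program. Sharp thresholds for $\ell_1/\ell_2$ regularization are known for common [4] and independent [5] designs. They depend on the values and can be as large as the Lasso's even under full sharing. Jalali and Sanghavi [6] gave a greedy method with row moves and single-entry moves that needs $O(s_0\log(rp))$ samples. Algorithm 2 borrows these two kinds of move.

For fully shared supports, Baron et al. [7] reach $b+1$ samples as $r\to\infty$ when the coefficients are i.i.d. Gaussian. With a common design, MUSIC reaches $b+1$ when $\Theta$ has rank $b$, which takes $b$ tasks [8]. Algorithm 1 with one group is the rank-aware pursuit of Davies and Eldar [9]. For such pursuits, $O(b+bL/r)$ samples are known to suffice in general position [10], and about $2bL/r$ suffice for fixed $r$ [11]. Jin and Rao [12] found the information-theoretic threshold for fixed $s$ and $r$.

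For one task, greedy selection attains the constant $2$ [13], and a quantity similar to our $\tau_*$ below governs sequential detection in a known order [14]. A sharp low-degree bound for one task with binary coefficients appears in [15].

### A. Logarithmically Many Tasks Remove the Logarithm

The first result is non-asymptotic and holds for every grouping of the designs.

**Theorem 1.** *Suppose there is no noise, $\Theta\in\mathcal D(b,t)$, and the shared rows are in general position. Let $c\ge1$, $\eta\in(0,1)$ and $q=\max_gq_g$. If*
$$n\ge cs+q\qquad\text{and}\qquad n\ge s+cr(t+1),\tag{1}$$
*then Algorithm 1 with $\lambda=0$ returns $\Theta$, except with probability at most*
$$ps\,e^{-r\phi((1-\eta)c)/2}+2s\,e^{-\eta^2cr/8}.$$
*For independent designs and $t=0$, the second condition in (1) is not needed.*

**Remark:** Take $c=1$, $\eta=1/2$ and $r=\lceil64L\rceil$. The failure probability is then at most $3/p$. Since $s\le b+rt$, it suffices to have
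$$n=b+O\big((t+1)\log p\big).$$
For independent designs and $t=0$, it suffices to have $n=b+1$, whatever the nonzero values. At least $b$ samples are needed even when the support is known. If $s=p^{o(1)}$, taking $\eta$ small lowers the required number of tasks to $(1+\epsilon)r_*$, with success w.h.p. Theorem 3 shows that the constant in $r_*$ is sharp.

### B. The Threshold of an Individual Matrix

For $j\in R\subseteq\mathcal U$ define
$$\tau_j^g(R)=\theta_j^g\big((\Theta^g_R)^\top\Theta^g_R+\Gamma_g\big)^{+}(\theta_j^g)^\top,\qquad\tau_j(R)=\sum_g\tau^g_j(R),$$
where $+$ denotes the pseudoinverse, and put
$$\tau_*=\min_{\emptyset\ne R\subseteq\mathcal U}\ \max_{j\in R}\tau_j(R),\qquad n_\Theta=\frac{2L}{\tau_*}.$$
The leverage $\tau_j^g(R)$ is the squared multiple correlation of feature $j$ with the responses of group $g$, once the features in $\mathcal U\setminus R$ have been accounted for.

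**Theorem 2.** *Suppose $r+\log s=o(L)$, and fix $\epsilon\in(0,1)$. The matrix $\Theta$, the grouping and the noise covariances are arbitrary.*

- **(Success)** *If $n\ge(1+\epsilon)n_\Theta$ and $n/(s+r)\to\infty$, then Algorithm 1 with $\lambda=(2+\epsilon)L$ returns $A=\mathcal U$ w.h.p.*
- **(Failure)** *If $n\le(1-\epsilon)n_\Theta$, then recovering the row support over the row permutations of $\Theta$ is $D$-hard whenever $1\le D=o(n_\Theta/L)$.*

Algorithm 1 knows nothing about $\Theta$ or the noise. The lower bound applies even when everything except the positions of the rows is known.

**Corollary 1.** *In the absence of noise, the supremum of $n_\Theta$ over all positive rescalings of the rows of $\Theta$ is*
$$2L\,\max_{\emptyset\ne R\subseteq\mathcal U}\frac{|R|}{\rho(R)} .$$

**Remark:** For a common design, this maximum is the fractional covering number of the matroid of rows. In the two-task model of [1] it gives $(2-\alpha)s_0L$ whenever no two shared rows are parallel. If instead the two tasks have identical shared coefficients, it gives $\max\{2-\alpha,2\alpha\}s_0L$. With a common design, identical values can therefore make the problem harder.

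### C. The Dirty Model with Any Number of Tasks

Put
$$n^*=c_r\,b+2tL .$$
We require:

**F1** The designs are independent, $\log(b+t)+\log r=o(L)$, and $n^*/L\to\infty$.

**F2** Every nonzero coefficient has magnitude at least $h$, and the noise has standard deviation $\sigma=o(h)$.

**Theorem 3.** *Assume F1, and fix $\epsilon\in(0,1)$. Consider the class of matrices in $\mathcal D(b,t)$ that satisfy F2.*

- **(Success)** *If $n\ge(1+\epsilon)n^*$, then Algorithm 2 with $\eta=\epsilon/3$ recovers the signed support w.h.p., uniformly over the class. Each column is estimated with Euclidean error $O(\sigma)$.*
- **(Failure)** *If $n\le(1-\epsilon)n^*$, then signed support recovery is $D$-hard whenever $1\le D=o(n^*/L)$. This holds already for $h=p^{-1/2}$ and $\sigma=1/p$.*

**Corollary 2.** *Suppose $t=0$, $r=O(L)$ and there is no noise, and keep the growth conditions in F1. For every grouping of the designs, including a common design, the threshold over matrices in general position is $c_rb$ in the same two senses. Algorithm 1 attains it.*

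**Remark:** For $r=o(L)$ we have $c_r\sim2L/r$. Setting $r=2$, $b=\alpha s_0$ and $t=(1-\alpha)s_0$ gives the threshold of [1], now without matched magnitudes. Once $r$ is of order $L$, the tasks no longer simply divide the cost $2L$:

| $r/L$ | 1 | 2 | 4 | $\ge6.52$ |
|---|---|---|---|---|
| $2L/r$ | 2 | 1 | 0.5 | $\le0.31$ |
| price $c_r$ | 3.51 | 2.15 | 1.36 | 1 |

We do not obtain sharp constants for polynomial sparsity. Nor do we obtain them for a common design when both $r\asymp L$ and $b\asymp tL$. Theorem 1 still applies in both cases.

## IV. Proof Outline

### A. Definitions and Setup

The ratio $\phi(x)/x$ increases from $0$ to $1$, and $\phi(x)/x^2$ decreases. Chernoff bounds give, for $a>0$,
$$\Pr(\chi_k^2\ge k+a)\le e^{-r\phi(a/r)/2}\quad(k\le r),\qquad\Pr(\chi^2_k\le k-a)\le e^{-a^2/(4k)}.\tag{2}$$

Let $G$ be an $n\times k$ standard Gaussian matrix with $k\le n$. Its singular values lie in $\sqrt n\pm(\sqrt k+u)$ with probability at least $1-2e^{-u^2/2}$. For $n-k\ge4$ and $u\ge1$, Proposition 10.4 of [22] gives
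$$\Pr\Big(\sigma_{\min}(G)\le\frac{n-k+1}{eu\sqrt n}\Big)\le u^{-(n-k+1)}.\tag{3}$$

The next lemma shows that, without noise, the total score of the missing features depends on their values only through a rank.

**Lemma 1.** *Fix a group and a deterministic set $A$, and put $m=n-|A|\ge1$. Let $R$ be disjoint from $A$ and contain every nonzero row of $\Theta^g$ outside $A$.*

*(a) If there is no noise and $\rho=\operatorname{rank}\Theta^g_R\le m$, then $\sum_{j\in R}T_j^g\sim\chi^2_{\rho(m+|R|-\rho)}$.*

*(b) Suppose the group is one task, with coefficients $\theta$, $\theta_R\ne0$, and noise variance $\sigma^2$. Put $\kappa=\|\theta_R\|^2/(\|\theta_R\|^2+\sigma^2)$. Then*
$$\sum_{j\in R}T_j^g\ \overset d=\ \big(\sqrt\kappa\,\chi_m+\sqrt{1-\kappa}\,Z\big)^2+\chi^2_{|R|-1},$$
*where $Z\sim N(0,1)$ and the three variables are independent.*

*Proof.* Condition on $X_A$ and project onto the orthogonal complement of its columns. Then $X_R$ becomes an $m\times|R|$ standard Gaussian matrix $G$. Let $[Q,Q']$ be an orthogonal matrix in which $Q$ spans the column space of $\Theta_R^g$. The sum of scores is $\|P_VGQ\|_F^2+\|P_VGQ'\|_F^2$, and $GQ'$ is independent of $(GQ,V)$.

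In (a), $V$ is the column space of $GQ$. The two terms are independent chi-squares with $m\rho$ and $\rho(|R|-\rho)$ degrees of freedom.

In (b), $V$ is spanned by the residual. Rescale it to a standard Gaussian vector $y$. Then $GQ=\sqrt\kappa\,y+\sqrt{1-\kappa}\,\xi$ with $\xi$ standard Gaussian and independent of $y$, which gives the claim. ∎

### B. Proof Overview

Each success proof has two steps.

**STEP 1:** Irrelevant columns have small scores. Following [18], we compare the algorithm with a restricted run that never looks at them. Along that run their scores are chi-square.

**STEP 2:** Some missing feature has a large score. Theorems 1 and 3 apply Lemma 1 simultaneously to all possible states of the algorithm. Theorem 2 must control one particular feature along a data-dependent path, and uses a martingale.

All the failure statements rest on the following proposition, proved in Section V-D.

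**Proposition 1.** *Consider a core model with $n$ samples, where $r=O(L)$, $\log s=o(L)$ and $1\le D=o(n/L)$. Put $\mu_j=\sqrt n\,\theta_j$, and fix $\delta\in(0,1)$. Suppose every row is of one of two kinds.*

- *(a) It is deterministic, and $\|\mu_j\|^2\le2(1-\delta)L$.*
- *(b) It is one of $b$ random rows which, in group $g$, form the matrix $\sqrt{xb/n}\,Q^g$. The $Q^g$ are independent uniformly random $b\times q_g$ matrices with orthonormal columns. If such rows are present, then $r\asymp L$, $b\asymp n$, $x\asymp1$ and $r\phi(x)\le2(1-\delta)L$.*

*Then no statistic of feature degree at most $D$ separates $\mathbb P$ from $\mathbb Q$. If also $\max_j\|\mu_j\|^2\ge\delta L$ w.h.p., then any algorithm that recovers the row support w.h.p. from at most $(1-\delta)n$ samples yields a test with vanishing error.*

## V. Proofs

### A. Proof of Theorem 1

Put $a=(1-\eta)cr$. Consider the run that maximizes only over $\mathcal U$. It is independent of the columns outside $\mathcal U$. When its missing set is $R$, each of those features has score $\chi^2_{\rho(R)}$, conditionally on the relevant columns. By (2), all their scores stay below $\rho(R)+a$ during all $s$ steps, except with probability $ps\,e^{-r\phi((1-\eta)c)/2}$.

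Now fix a nonempty $R\subseteq\mathcal U$ and take $A=\mathcal U\setminus R$. By Lemma 1(a), $\sum_{j\in R}T_j\sim\chi^2_K$, where
$$K=\sum_g\rho_g(R)\big(n-s+2|R|-\rho_g(R)\big).$$
We claim that
$$K\ge|R|\big(\rho(R)+cr\big).\tag{4}$$

If $\rho(R)=r$, then $K\ge r(n-s-q+2|R|)\ge r\big((c-1)s+2|R|\big)$, which gives (4). For independent designs and $t=0$ this is the only case.

Otherwise some group has $\rho_g(R)<q_g$, and general position gives $|R\cap\mathcal B|\le\rho(R)$. A matrix with $t$-sparse columns has at most $t$ times its rank nonzero rows, as one sees from a basis of its columns. Applying this in each group gives $|R\setminus\mathcal B|\le t\rho(R)$. Hence $|R|\le(t+1)\rho(R)$, and
$$K\ge\rho(R)\big(|R|+n-s\big)\ge\rho(R)|R|+cr(t+1)\rho(R).$$
This again gives (4).

By (2), (4) and $\rho(R)\le cr$, the average score over $R$ exceeds $\rho(R)+a$, except with probability $u^{|R|}$, where $u=e^{-\eta^2cr/8}$. The sum over all nonempty $R$ is $(1+u)^s-1$. This is at most $2su$ if $su\le1$, and otherwise the theorem is trivial.

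Outside these two exceptional events, a missing feature beats every irrelevant feature at every step. The algorithm therefore selects exactly $\mathcal U$. The residuals then vanish, it stops, and least squares returns $\Theta$. ∎

### B. Proof of Theorem 2

**(Success):** Consider the run that maximizes only over the missing features of $\mathcal U$ and continues until all are selected. Since $r=o(L)$, (2) shows that an irrelevant score exceeds $\lambda$ at a given step with probability at most $p^{-1-\epsilon/2+o(1)}$. So w.h.p. this happens for no feature and at no step, including the final state.

At each step with missing set $R\ne\emptyset$, some $j\in R$ has $n\tau_j(R)\ge2(1+\epsilon)L$. By Lemma 2 below, with $\eta$ small, its score exceeds $\lambda$. Hence Algorithm 1 follows the restricted run and stops at $\mathcal U$.

**(Failure):** Let $R$ attain $\tau_*$, and keep only the rows in $R$. In group $g$, a row of responses has covariance $(\Theta^g_R)^\top\Theta^g_R+\Gamma_g$. Whiten the responses on the range of this matrix. The result is a core model whose $j$-th row has squared norm $\tau_j(R)\le\tau_*$, with equality for some $j$. Proposition 1 applies to it with $p-s+|R|$ features, $\lfloor(1-\epsilon/2)n_\Theta\rfloor$ samples and $\delta=\epsilon/10$.

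A recovery algorithm for the row permutations of $\Theta$ also recovers this core model. We undo the whitening, append fresh Gaussian columns for $\mathcal U\setminus R$, and add their contributions to the responses. ∎

**Lemma 2.** *Fix $\eta\in(0,1/10)$. Under the hypotheses of the success statement, the following holds w.h.p. at every step of the restricted run. If $R$ is the missing set, $j\in R$ and $n\tau_j(R)\ge L$, then $T_j\ge(1-10\eta)\,n\tau_j(R)$.*

*Proof.* We use sequential Gaussian conditioning, as in [19]. Work first in one group and drop the index $g$. Write $W=Z\Gamma^{1/2}$ with $Z$ standard Gaussian, and put
$$G=[X_{\mathcal U},Z]\in\mathbb R^{n\times N},\qquad M=\begin{bmatrix}\Theta_{\mathcal U}\\ \Gamma^{1/2}\end{bmatrix},\qquad N=s+q_g .$$
Then $Y=GM$ and $x_j=Ge_j$. When the selected set is $A$, let $F$ be the span of the columns of $M$ and the vectors $e_i$, $i\in A$. For $j\in R$ we have $\|P_Fe_j\|^2=\tau_j^g(R)$. The space $V$ is the orthogonal complement of the columns of $X_A$ inside $GF$.

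*Exposing $G$.* Build an orthonormal basis $u_1,u_2,\dots$ of the growing space $F$. Start with a basis of the column space of $M$, and add a vector whenever a selection enlarges $F$. Let $w_1,w_2,\dots$ be the Gram–Schmidt orthonormalization of $Gu_1,Gu_2,\dots$. When $u_l$ is added, reveal $Gu_l$ and then $G^\top w_l$.

The revealed data determine all current scores in $\mathcal U$, so each $u_l$ is determined by the past of all groups. By induction, the restriction of $G$ to the orthogonal complements of the revealed $u$'s and $w$'s remains standard Gaussian. Therefore
$$G^\top w_l=d_lu_l+\gamma_l,\qquad d_l=\langle w_l,Gu_l\rangle>0,$$
where, given the past and $Gu_l$, the vector $\gamma_l$ is standard Gaussian on $\{u_1,\dots,u_l\}^\perp$.

For fixed unit vectors $\beta$ and $v$, the martingale $\sum_l\beta_l\langle\gamma_l,v\rangle$ is $1$-sub-Gaussian. A net argument shows that the matrix with rows $\gamma_l$ has norm at most $\eta\sqrt n$, except with probability $9^{2N}e^{-\eta^2n/8}$. W.h.p. this bound and $\sigma_{\min}(G)\ge(1-\eta)\sqrt n$ hold in all groups.

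*A test vector.* Let $a=\sum_l\alpha_lw_l$ be the vector in $GF$ with $P_FG^\top a=P_Fe_j$. Its coefficients solve the triangular system
$$\alpha_ld_l=\Big\langle e_j-\sum_{i<l}\alpha_i\gamma_i,\ u_l\Big\rangle .$$
So $\alpha_l$ does not change as $F$ grows, and it is known before $\gamma_l$ is revealed.

For $i\in A$ we have $\langle a,x_i\rangle=\langle e_j,e_i\rangle=0$, so $a\in V$. Writing $a=Gf$ with $f\in F$ gives $\|a\|^2=\langle P_Fe_j,f\rangle$, and hence
$$\|a\|^2\le\frac{\tau^g_j(R)}{(1-\eta)^2n}.\tag{5}$$
Put $\zeta=\sum_l\alpha_l\gamma_l$. Since $G^\top a-\zeta\in F$, we have $G^\top a=P_Fe_j+\zeta-P_F\zeta$. Also $\|\zeta\|\le\eta\sqrt n\|a\|\le2\eta\sqrt{\tau_j^g(R)}$. Thus
$$\langle a,x_j\rangle\ge(1-2\eta)\tau_j^g(R)+\langle\zeta,e_j\rangle .\tag{6}$$

*Summing over groups.* The process $\mathcal M=\sum_g\langle\zeta^g,e_j\rangle$ has conditionally centered Gaussian increments. Their variances are at most the increments of $\mathcal V=\sum_g\|a^g\|^2$. Hence $\exp(-\eta n\mathcal M-\eta^2n^2\mathcal V/2)$ is a supermartingale. Except with probability $p^{-\eta^2}$, at all times
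$$\mathcal M\ge-\eta n\mathcal V/2-\eta L/n .$$
As $s=p^{o(1)}$, this holds w.h.p. for all $j\in\mathcal U$.

If $n\tau_j(R)\ge L$, then (5) gives $\mathcal M\ge-2\eta\tau_j(R)$. By (6) and the Cauchy–Schwarz inequality,
$$T_j\ge\frac{\big(\sum_g\langle a^g,x_j^g\rangle\big)^2}{\mathcal V}\ge(1-4\eta)^2(1-\eta)^2\,n\tau_j(R)\ge(1-10\eta)\,n\tau_j(R).\qquad∎$$

### C. Proof of Theorem 3

Write $c=c_r$.

**(Success):** In Phase 1, let $\mathcal U$ denote the union of the first $r_0$ supports. Since $x/\phi(x)$ decreases, for large $p$ we have
$$r_0\phi(c)\ge2L,\qquad2L\le r_0c\le7L,\qquad|\mathcal U|\le b+r_0t\le\frac{r_0n}{2L}.\tag{7}$$

*Irrelevant entries.* Let $N_j$ be the set of tasks $k\le r_0$ that do not use feature $j$. Call a move *false for $j$* if it adds $j$ to $A_k$ for some $k\in N_j$.

For each $j$, consider the run that skips the moves false for $j$. It is independent of the columns $x_j^k$, $k\in N_j$, so their scores are conditionally independent and each is $\chi_1^2$ or zero. The actual run agrees with it up to and including the state in which the first move false for $j$ is made.

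Take a union bound over $j$ and over the first $r_0|\mathcal U|+1=p^{o(1)}$ states of these runs. W.h.p., in all of them:

- (i) $T_j^k\le\lambda_s$ for $k\in N_j$;
- (ii) $\sum_kT_j^k\le\lambda_b$ if $j\notin\mathcal U$;
- (iii) $\sum_{k\in N_j}T_j^k\le r_0+\eta r_0c$ if $j\in\mathcal U$.

Indeed, the Gaussian tail bound, (2) and (7) bound the individual failure probabilities by $p^{-1-\eta}$, $p^{-1-\eta}$ and $p^{-\eta^2}$. It follows that no feature outside $\mathcal U$ is selected, and that Phase 1 ends within $r_0|\mathcal U|$ moves.

Let $E$ be the set of features for which a false move is made, and put $m_j=r_0-|N_j|$. We claim that
$$m_j\lambda_s\ge r_0c\qquad(j\in E).\tag{8}$$
By (i), the first false move for $j$ is not (M2). If it is (M1), then $m_j\ge4$, and (8) follows from (7). If it is (M3), then no (M2) move was available, so (iii) gives $\lambda_b<m_j\lambda_s+r_0+\eta r_0c$. This also gives (8).

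Features of $E$ lie outside $\mathcal B$ and end up in all the sets. Since $\sum_{j\in E}m_j\le r_0t$, (8) gives $|E|\le\lambda_st$. Consequently
$$|A_k\cup\mathcal U_k|\le b+t+|E|\le(1+2\eta)n^*\le\frac{1+2\eta}{1+3\eta}\,n .\tag{9}$$

*Phase 1 completes some task.* Suppose that $R_k=\mathcal U_k\setminus A_k$ is nonempty for every $k\le r_0$ in the final state. In that state each feature lies either in all the sets or in at most three. By (7), the logarithm of the number of such states is at most $3|\mathcal U|\log(r_0+2)=o(r_0n)$.

Fix a state of this form that satisfies (9) and has all $R_k$ nonempty. Apply Lemma 1(b) to each task. By F2, $\kappa=1-o(1)$ uniformly, so its first term is at least $\chi_m^2-o(1)(\chi_m^2+Z^2)$. Summed over the independent tasks, the chi-squares have $O(r_0n)$ degrees of freedom. A deviation of any fixed multiple of $r_0n$ therefore has probability $e^{-\Omega(r_0n)}$. A union bound over states gives, w.h.p.,
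$$\Sigma:=\sum_k\sum_{j\in R_k}T_j^k\ \ge\ \sum_k\big(n-|A_k|+|R_k|\big)-o(r_0n).$$

Let $b'\le b$ be the number of features of $\mathcal B$ that are not in all the sets. Then $\sum_k|R_k|\ge(r_0-3)b'$, and $b'=o(r_0n)$ by (7). Using $|A_k|+|R_k|\le b+t+|E|$, we obtain
$$\Sigma/r_0\ge n-b-t-|E|+2b'-o(n).\tag{10}$$

On the other hand, no move is available. By (8),
$$\Sigma\le b'\lambda_b+\lambda_s\Big(r_0t-\sum_{j\in E}m_j\Big)\le b'\lambda_b+r_0\big(\lambda_st-c|E|\big).\tag{11}$$
Combine (10) and (11), using $c\ge1$ and $t=o(n)$:
$$n\le b+\big((1+\eta)c-1\big)b'+\lambda_st+o(n)\le(1+\eta)n^*+o(n).$$
This contradicts $n\ge(1+3\eta)n^*$. So some task is *complete*, meaning that $A_k\supseteq\mathcal U_k$.

*Identifying its support.* By (7), $\mathcal U$ has $e^{O(n)}$ subsets. Take $u$ in (3) to be a large constant. W.h.p. there is then a constant $c_0>0$ such that $\sigma_{\min}(X_A^k)\ge c_0\sqrt n$ for all $k\le r_0$ and all $A\subseteq\mathcal U$ of the size allowed by (9). Also, w.h.p. all $r$ noise vectors have norm at most $2\sigma\sqrt n$.

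A complete task has residual norm at most $2\sigma\sqrt n$ and least-squares error at most $2\sigma/c_0$. An incomplete task has residual norm at least $(c_0h-2\sigma)\sqrt n$. By F2, Phase 2 chooses a complete task $k_0$ and obtains $A^\circ=\mathcal U_{k_0}\supseteq\mathcal B$.

*The remaining tasks.* Fix any pair $(k_0,k)$, and run task $k$ from the deterministic set $\mathcal U_{k_0}$. Comparison with the run restricted to $\mathcal U_k$ shows that it adds an irrelevant feature with probability at most $(t+1)p^{-\eta}$. The union bound over the $p^{o(1)}$ pairs tends to zero.

There are at most $r^22^t=e^{o(n)}$ choices of a pair and a nonempty missing set $R\subseteq\mathcal U_k\setminus\mathcal U_{k_0}$. By Lemma 1(b), w.h.p. all of them satisfy
$$\sum_{j\in R}T_j^k\ge n-b-2t-o(n)>t\lambda_s .$$
Since $|R|\le t$, a move is always available until the run reaches $\mathcal U_{k_0}\cup\mathcal U_k$. By (3), least squares on each of these sets has error $O(\sigma)=o(h)$. Thresholding then gives the signed support.

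**(Failure):** Take $\delta=\epsilon/10$, $\sigma=1/p$ and $h=p^{-1/2}$. The core matrices below have orthonormal columns within each group. We multiply them by $\sqrt{1-\sigma^2}$ to make room for the noise. In every construction the nonzero entries exceed $h$ in magnitude w.h.p., because $b,t,r\le p^{o(1)}$.

*Case 1: $rc\le(2+\epsilon/2)L$.* Give all tasks $b$ shared entries equal to $\sqrt{c/n^*}$. Give each task $t$ entries equal to $\sqrt{2L/n^*}$, on features used by no other task. With $n_1=\lfloor(1-\epsilon/2)n^*\rfloor$ samples, every row has
$$\delta L\le\|\mu_j\|^2\le2(1-\epsilon/4)L .$$
Proposition 1 applies, and $(1-\delta)n_1\ge n$.

*Case 2: $rc>(2+\epsilon/2)L$, $r\le r_*$ and $cb\ge\epsilon n^*/2$.* Here $c/\phi(c)=rc/(2L)>1+\epsilon/4$. Hence $c\asymp1$, $r\asymp L$ and $b\asymp n^*$. Keep the private entries and the sample size of Case 1, and let the shared block in group $g$ be $\sqrt{cb/n^*}\,Q^g$. These rows are of kind (b), with $x\le(1-\epsilon/2)c$. Therefore $r\phi(x)\le2(1-\epsilon/2)L$, and Proposition 1 applies.

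In all remaining cases, either $c=1$ or $2tL\ge(1-\epsilon/2)n^*$. Either way,
$$n\le(1-\epsilon/2)(b+2tL).$$

*Case 3: $2tL\le\epsilon b/4$.* Now $n\le(1-\epsilon/4)b$. We show that no algorithm succeeds at all, so the reduction required for hardness is vacuous.

Reveal $\mathcal B$, use no other features, and give all shared entries independent $N(0,1)$ values. Let $\theta\in\mathbb R^b$ be the coefficients of task 1, and reveal $X_{\mathcal B}\theta$. Let $P$ project onto the row space of $X_{\mathcal B}$, and put $\theta'=P\theta+(I-P)\tilde\theta$, where $\tilde\theta$ is an independent copy of $\theta$.

The vectors $\theta$ and $\theta'$ are conditionally i.i.d. given the data. Recovery w.h.p. would force their signs to agree w.h.p. But their joint law is rotation invariant, and their angle $\psi$ is bounded away from zero w.h.p. Their first coordinates differ in sign with probability $\mathbb E\psi/\pi$, a contradiction.

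*Case 4: $2tL>\epsilon b/4$.* Now $tL\asymp n^*$. Take the one-task core model with $p-b$ features, $t$ equal coefficients and $\lfloor2(1-\delta)tL\rfloor$ samples. By Proposition 1, recovering it from $m=\lceil(2-\epsilon)tL\rceil$ samples is $D$-hard. We turn $m$ such samples $(X',y')$ into a dirty instance with $m+b\ge n$ samples.

Draw a Gaussian matrix $X_{\mathcal B}\in\mathbb R^{(m+b)\times b}$. Let $O_2$ and $O_1$ be orthonormal bases of its column space and of the orthogonal complement. Draw a fresh Gaussian matrix $X''$ and $\beta\sim N(0,p^2I_b)$. Give task 1 the data
$$X=[X_{\mathcal B},\ O_1X'+O_2X''],\qquad y=X_{\mathcal B}\beta+O_1y' .$$
This design is standard Gaussian.

A genuine response would also contain $O_2(X''\theta+w'')$, where $\theta$ is the core coefficient vector and $w''$ is fresh noise. That term amounts to shifting $\beta$ by an independent vector, whose norm is $p^{o(1)}$ w.h.p. by (3). The two laws of the data are therefore $o(1)$ apart in total variation, jointly with $\theta$.

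Simulate the other tasks with Gaussian coefficients on $\mathcal B$, and discard surplus samples. Recovering this instance recovers the support of $\theta$. ∎

### D. Proof of Proposition 1

Index the relevant columns by the rows of the core matrix. Let $z_j\in\mathbb R^r$ have blocks $z_j^g=(x_j^g)^\top Y^g/\sqrt n$.

*A good event.* Let $\mathcal E$ be the event that the following hold, with suitable deterministic error terms, for all groups, all rows $j$ and all sets $J$ of at most $D$ rows:

- (E1) the eigenvalues of $(Y^g)^\top Y^g/n$ and $(X^g_J)^\top X^g_J/n$ are $1+o(1)$;
- (E2) $\|\mu_j\|^2=rx+o(L)$ for rows of kind (b);
- (E3) $\langle\mu_j,z_j\rangle=\|\mu_j\|^2+o(L)$ and $\|z_j\|^2=r+\|\mu_j\|^2+o(L)$.

We check that $\mathbb P(\mathcal E)\to1$. Given $\Theta$, each $Y^g$ is standard Gaussian, so (E1) follows from $r+D\log(es)=o(n)$. A row of $Q^g$ has the law of the first $q_g$ coordinates of a normalized Gaussian vector in $\mathbb R^b$. Hence (E2) follows from chi-square concentration and $\log s=o(r)$.

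Given $\Theta$ and the responses, $x_j^g$ is Gaussian with mean $Y^g(\theta_j^g)^\top$ and covariance $(1-\|\theta_j^g\|^2)I$. By (E1) and (E2),
$$z_j=\mu_j+\gamma_j+o\big(\|\mu_j\|+\|\gamma_j\|\big),$$
where $\gamma_j\sim N(0,I_r)$ is independent of $\Theta$. Since $r=O(L)$ and $\log s=o(L)$, w.h.p. $\langle\mu_j,\gamma_j\rangle=o(L)$ and $\|\gamma_j\|^2=r+o(L)$ for all $j$. This gives (E3).

*Small sets carry little evidence.* Fix $J$ with $1\le|J|\le D$. In one group put $H=\Theta_J^\top\Theta_J$. On $\mathcal E$ we have $\|H\|=O(DL/n)=o(1)$. Given $\Theta_J$, the log likelihood ratio of $(Y,X_J)$ against $\mathbb Q$ is
$$-\frac n2\log\det(I-H)-\frac12\operatorname{tr}\Big[(I-H)^{-1}(Y-X_J\Theta_J)^\top(Y-X_J\Theta_J)\Big]+\frac12\operatorname{tr}Y^\top Y .$$

The determinant contributes $(\frac12+o(1))\,n\operatorname{tr}H$. By (E1), the terms quadratic in $Y$ and those quadratic in $X_J$ each contribute $-(\frac12+o(1))\,n\operatorname{tr}H$. The cross term is $\sum_{j\in J}\langle\mu_j^g,z_j^g\rangle$, with error $o\big(\sum_{j\in J}(\|\mu_j^g\|^2+\|z_j^g\|^2)\big)$. Summing over groups, the log likelihood ratio is
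$$\sum_{j\in J}\Big(\langle\mu_j,z_j\rangle-\tfrac12\|\mu_j\|^2\Big)+o(|J|L).\tag{12}$$
This used only the conditions in $\mathcal E$ that involve the responses and the rows and columns indexed by $J$.

By (E3), a row of kind (a) contributes at most $(1-\delta+o(1))L$ to (12).

Suppose $J$ contains $k\ge1$ rows of kind (b). We integrate them out. The corresponding $k\times q_g$ block $C$ of $Q^g$ has density proportional to $\det(I-C^\top C)^{m/2}$ on $\{\|C\|<1\}$, where $m=b-k-q_g-1$ [23, Ch. 7]. This function is at most $e^{-m\|C\|_F^2/2}$. It is at least $e^{-m\|C\|_F^2/(2-2\eta)}$ when $\|C\|^2\le\eta$.

Since $k+q_g=o(b)$, letting $\eta\to0$ slowly shows that its integral is at least $(2\pi/b)^{kq_g/2}e^{-o(kq_g)}$. Thus, where (E2) holds, the joint density of these $\mu_j$ is at most $e^{o(kL)}$ times that of independent $N(0,xI_r)$ vectors. By (E2) and (E3),
$$\mathbb E_{\mu\sim N(0,xI_r)}\,e^{\langle\mu,z_j\rangle-\|\mu\|^2/2}=(1+x)^{-r/2}\exp\Big(\frac{x\|z_j\|^2}{2(1+x)}\Big)\le e^{r\phi(x)/2+o(L)}\le p^{1-\delta+o(1)} .$$
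Consequently, for large $p$ and every nonnegative function $\Psi$ of the responses and the columns in $J$,
$$\mathbb E_{\mathbb P}[\Psi\mathbf 1_{\mathcal E}]\le p^{(1-\delta/2)|J|}\,\mathbb E_{\mathbb Q}\Psi .\tag{13}$$

*No separation.* Suppose $f$ separates the two laws, and center it so that $\mathbb E_{\mathbb Q}f=0$. Its second moment under $\mathbb P$ is bounded, so $\mathbb E_{\mathbb P}[f\mathbf 1_{\mathcal E}]\to1$. This use of a good event follows [15].

Under $\mathbb Q$, take the Hoeffding decomposition over features, conditionally on the responses:
$$f=\sum_{I\subseteq[p],\ |I|\le D}f_I .$$
The terms are orthogonal, and $f_I$ integrates to zero over the columns of any one feature in $I$. Norms below are in $L^2(\mathbb Q)$. The responses have the same law under both measures, so $\mathbb E_{\mathbb P}[f_\emptyset\mathbf 1_{\mathcal E}]\to0$.

For $I\ne\emptyset$, condition on the placement of the rows. If $I$ contains an irrelevant feature, then $f_I\mathbf 1_{\mathcal E}$ has mean zero, because $\mathcal E$ does not involve that feature. Otherwise, (13) applied to $f_I^2$ bounds the mean in magnitude by $p^{(1-\delta/2)|I|/2}\|f_I\|$. The second case has probability at most $(s/p)^{|I|}$. By the Cauchy–Schwarz inequality,
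$$\sum_{I\ne\emptyset}\big|\mathbb E_{\mathbb P}[f_I\mathbf 1_{\mathcal E}]\big|\le\|f\|\Big(\sum_{k\ge1}\big(s^2p^{-\delta/2}\big)^k\Big)^{1/2}\to0 .$$
This is a contradiction.

*From recovery to testing.* Run the algorithm on the first samples, leaving $\lfloor\delta n\rfloor$ unused. If it returns more than $s$ features, declare $\mathbb Q$. Otherwise compute their scores $T_j$ on the unused samples, with $A=\emptyset$.

Under $\mathbb Q$ each score is $\chi_r^2$, so their maximum is at most $r+o(L)$ w.h.p. Under $\mathbb P$, (E1) and (E3) applied to these samples give $T_j=r+\delta\|\mu_j\|^2+o(L)$ for every relevant $j$. Comparing the maximum with $r+\delta^2L/2$ gives a test with vanishing error. ∎

## Appendix: Proofs of the Corollaries

*Proof of Corollary 1.* Without noise, $\sum_{j\in R}\tau_j(R)=\rho(R)$, and ranks are unchanged by rescaling rows. Hence $\tau_*\ge\nu:=\min_R\rho(R)/|R|$ for every rescaling.

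For the converse we use the scaling argument of Barthe [20] and Forster [21]. Let $R=\{1,\dots,m\}$ attain $\nu$. For $u\in\mathbb R^m$ put
$$\Phi(u)=\sum_g\log\det\Big(\sum_{j\in R}e^{u_j}(\theta_j^g)^\top\theta_j^g\Big)-\nu\sum_ju_j,$$
where each determinant is taken on the row space of $\Theta_R^g$. Then $\partial_j\Phi=\tau_j(R)-\nu$, evaluated at the rescaled rows $e^{u_j/2}\theta_j$.

By the Cauchy–Binet formula, each log determinant is at least the largest $u$-weight of a row basis, minus a constant. Relabel so that $u_1\ge\dots\ge u_m$, and choose the bases greedily. Their total weight is
$$\sum_{i<m}(u_i-u_{i+1})\,\rho(\{1,\dots,i\})+u_m\rho(R)\ \ge\ \nu\sum_iu_i,$$
because $\rho(\{1,\dots,i\})\ge\nu i$, with equality at $i=m$. So $\Phi$ is bounded below.

For any $\eta>0$, a minimizer of $\Phi(u)+\eta\sqrt{1+\|u\|^2}$ therefore exists and satisfies $\|\nabla\Phi\|\le\eta$. That rescaling has $\tau_*\le\nu+\eta$. ∎

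*Proof of Corollary 2.* Here $2L\le rc_r=O(L)=o(c_rb)$. For success, apply Theorem 1 with $c=(1+\epsilon/2)c_r$ and a small fixed $\eta$. Conditions (1) hold for large $p$, and both error terms vanish because $s=p^{o(1)}$.

For failure, follow the proof of Theorem 3 with $\sigma=0$. Cases 2 and 3 hold for every grouping, and their matrices are in general position almost surely. Case 4 does not occur. In Case 1, start from any $b\times r$ matrix in general position. Since $r=o(b)$, the ratio $\rho(R)/|R|$ is minimized by the full set of rows, where it equals $r/b$. Rescale as in the preceding proof and whiten each group. Every row then has squared norm $(1+o(1))r/b$, so Proposition 1 applies as in Case 1. ∎
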